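\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Iall}{\mathcal{I}_{\rm all}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tg}{\widetilde{\gamma}}

\title{\bf\large Correlated Valid Instruments Gain at Most a Factor $1/r^2$ over Optimal LD Clumping in Random-Effects Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) estimates causal effects with single nucleotide polymorphisms (SNPs) as instruments. Most analyses begin with linkage disequilibrium (LD) clumping, which keeps SNPs whose pairwise absolute correlations are below a threshold $r$. Recent methods keep correlated SNPs to gain efficiency. We determine the largest possible gain in the two-sample normal model with known LD, valid instruments, and independent, identically distributed, mean-zero SNP effects. Efficiency is the asymptotic precision of the best debiased estimating equation, which equals the Fisher information when the effects are normal. For every LD matrix of $d$ SNPs and every instrument strength, some clumped set retains at least the fraction $r^2+(1-r^2)/d$ of the efficiency of all SNPs. This constant is best possible for every $d$ and $r$. The proof uses a log-determinant analogue of the Motzkin--Straus argument. We also identify three sources of larger gains, at any fixed $r<1$. If the clumped analysis must use a diagonal weight matrix, the worst-case gain is of order $\sqrt d$. With normal effects and a null causal effect, the worst-case gain is exactly $d$ under balanced pleiotropy, and it is at least of order $d/(\log d)^{11}$ without pleiotropy if SNPs are clumped by their p-values.
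\end{abstract}

\noindent{\it Keywords:} Efficiency bound, Equiangular tight frames, Linkage disequilibrium, Motzkin--Straus theorem, Weak instrumental variables.

\section{Introduction}\label{sec:intro}

Mendelian randomization (MR) treats single nucleotide polymorphisms (SNPs) as instrumental variables (IVs) for the effect of an exposure on an outcome. Nearby SNPs are correlated through linkage disequilibrium (LD). The customary response is LD clumping, which discards SNPs until all remaining absolute correlations are below a threshold $r$. This simplifies the analysis and loses information. In this paper we find exactly how much must be lost under a random-effects model with valid IVs, and hence how much can be gained by keeping the correlated SNPs.

For independent SNPs, the profile score of \citet{zhao2020} and the debiased inverse-variance weighted estimator of \citet{ye2021} remove the bias caused by many weak IVs. For correlated SNPs, \citet{burgess2016} use generalized least squares. The Debiased Estimating Equation Method (DEEM) of \citet{wang2024} handles weakness and correlation together. In their simulations it is up to seven times as efficient as a two-sample competitor based on clumped SNPs, and up to eleven times as efficient as a one-sample competitor. Their theory shows that adding correlated SNPs cannot increase the variance of an oracle estimating equation (EE), but gives no upper limit on the gain. In later work, \citet{tse2026} compares two-sample estimators with independent weak IVs, and \citet{mo2026} avoid SNP selection through a random-effects model with LD.

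Several earlier results bear on the size of the gain. For a single causal variant, testing a proxy with correlation $r$ requires about $1/r^2$ times the sample size \citep{pritchard2001}. In kernel learning, clumping is known as the coherence criterion, and approximation errors have been bounded for discarded vectors, their mean, and principal axes \citep{richard2009,honeine2015}. The closest statistical work is \citet{dudbridge2015}, who compare pruned and jointly modeled gene scores and find modest differences in the settings they study. We know of no sharp efficiency bound that covers every LD matrix and every instrument strength.

Such a bound does not follow from the single-proxy rule. With weak IVs, information is quadratic in the signal variance. It can therefore be dominated by a pattern of small correlations shared by many SNPs, and a set containing a close proxy for every SNP may miss that pattern entirely.

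We work with known LD and independent, identically distributed (i.i.d.), mean-zero SNP effects, and make four contributions. First, for valid IVs, we show that the worst-case gain of all $d$ SNPs in a block over the best clumped subset is exactly
\begin{equation}\label{eq:kappa}
\kappa(d,r)=\frac{d}{1+(d-1)r^2}\le \frac1{r^2}.
\end{equation}
The bound covers DEEM's debiased EE with any fixed working covariance matrix, whatever the effect distribution. For normal effects it covers all estimators, in the local asymptotic minimax sense. The proof combines the extremal argument of \citet{motzkin1965} with a determinant exchange step of the kind used in optimal design \citep{fedorov1972}.

Second, we restrict the clumped analysis to diagonal weight matrices, as in methods designed for independent SNPs. The worst-case gain is then $\kappa(d,r)+\sqrt d$, up to absolute constant factors.

Third, we allow balanced pleiotropy. For normal effects, a null causal effect and $r<1$, the worst-case gain rises to exactly $d$.

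Fourth, we show that the choice of clumped set matters. For normal effects and a null causal effect, we construct LD matrices on which clumping by p-values loses a factor of order at least $d/(\log d)^{11}$, for any fixed $r<1$, although all IVs are valid.

Section \ref{sec:main} presents the model and the sharp bound. Section \ref{sec:ext} contains the other three results, and Section \ref{sec:disc} discusses their scope. Further remarks and all proofs are in the Appendix.

\section{The Efficiency Bound for LD Clumping}\label{sec:main}

\subsection{Set-up}\label{subsec:setup}

Consider an LD block of $d\ge2$ SNPs with a known, possibly singular, correlation matrix $R$. On the $z$-score scale, the two-sample normal model of \citet{wang2024} for the SNP--exposure and SNP--outcome statistics is
\begin{equation}\label{eq:model}
\hg=R\alpha+R^{1/2}\epsilon_1,\qquad \hG=\beta R\alpha+R^{1/2}\epsilon_2,
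\end{equation}
where $\epsilon_1$ and $\epsilon_2$ are independent standard normal vectors. The vector $\alpha$ contains the joint effects of the SNPs on the exposure. The target $\beta$ is the causal effect multiplied by a known ratio of standard errors.

\begin{assumption}\label{ass:effects}
The components of $\alpha$ are i.i.d.\ with mean zero and variance $h\in(0,\infty)$, and are independent of the errors.
\end{assumption}

This is the polygenic model of LD score regression \citep{bulik2015}, and it allows a point mass at zero. The parameter $h$ measures instrument strength. Put $\omega=h(1+\beta^2)$, and let $\ell_j=\sum_iR_{ij}^2$ be the LD score of SNP $j$. We observe $K$ independent copies $(\hg_k,\hG_k)$ of the block, each with its own $\alpha$, and let $K\to\infty$. Remark \ref{rem:unequal} covers unequal blocks and unequal effect variances.

For a nonempty set $S\subset\{1,\dots,d\}$ and a fixed symmetric weight matrix $W$, consider the EE
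\begin{equation}\label{eq:EE}
\sum_{k=1}^K(\hg_{k,S}+b\,\hG_{k,S})^\T W(\hG_{k,S}-b\,\hg_{k,S})=0
\end{equation}
in the unknown $b$. Under \eqref{eq:model}, the decorrelation matrix of DEEM is $-b(1+b^2)^{-1}I$. Thus \eqref{eq:EE} with $W=V^{-1}$ is its debiased EE with working covariance matrix $V$. The choice $W=I$ gives the profile score of \citet{zhao2020}.

Write $R=A^\T A$, where the columns $a_1,\dots,a_d$ of $A$ are unit vectors. Let $P_S$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$, and define
\begin{equation}\label{eq:info}
C=\sum_{j=1}^da_ja_j^\T,\qquad C_S=P_SCP_S,\qquad
\cI(S)=h^2\tr\{C_S^2(I+\omega C_S)^{-1}\}.
\end{equation}
We write $\Iall$ for $\cI(\{1,\dots,d\})$.

\begin{proposition}\label{prop:info}
Suppose that \eqref{eq:model} and Assumption \ref{ass:effects} hold.

(i) If $\tr\{W(R^2)_{SS}\}\neq0$, then with probability tending to one \eqref{eq:EE} has a root $\hat\beta$, for which $\sqrt K(\hat\beta-\beta)\to N\{0,1/J(S,W)\}$ in distribution, where
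\[
J(S,W)=\frac{h^2[\tr\{W(R^2)_{SS}\}]^2}{\tr\{W(R+\omega R^2)_{SS}WR_{SS}\}}.
\]
We set $J(S,W)=0$ when the numerator vanishes.

(ii) We have $\max_WJ(S,W)=\cI(S)$. When all SNPs are used, $W=(I+\omega R)^{-1}$ attains the maximum.

(iii) If $\alpha$ is normal and $h$ is unknown, then $\cI(S)$ is the efficient Fisher information for $\beta$ in $(\hg_S,\hG_S)$. Consequently, every estimator based on the SNPs in $S$ has local asymptotic maximum risk at least $1/\cI(S)$ under the loss $K(\hat\beta-\beta)^2$.
\end{proposition}

Appendix Section \ref{app:setup} gives the proof, which is a routine random-effects calculation in the spirit of \citet{chamberlain2004}. By parts (i) and (ii), the variance $1/\cI(S)$ is attained under every effect distribution. By part (iii), no method can guarantee a smaller variance for all of them. We therefore call $\cI(S)$ the efficiency of $S$. The optimal all-SNP weight is also the one used for polygenic prediction under the infinitesimal model \citep{vilhjalmsson2015}.

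\subsection{The Largest Gain from Correlated SNPs}\label{subsec:gain}

For $0<r\le1$, call $S$ \emph{$r$-clumped} if $|R_{ij}|<r$ for all distinct $i,j\in S$.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:model} and Assumption \ref{ass:effects} hold, and let $0<r\le1$.

(i) For every $R$, $h$ and $\beta$, there is an $r$-clumped set $S$, depending only on $(R,\omega,r)$, such that
\[
\cI(S)\ \ge\ \Big(r^2+\frac{1-r^2}{d}\Big)\Iall=\frac{\Iall}{\kappa(d,r)}.
\]

(ii) For every $d$, $r$ and $\beta$,
\[
\sup_{R,\,h}\ \min_{S\ r\text{-clumped}}\ \frac{\Iall}{\cI(S)}=\kappa(d,r).
\]
If $|R_{ij}|=r$ for all $i\ne j$ and $R^2$ is a multiple of $R$, the minimum equals $\kappa(d,r)$ for every $h$.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix Section \ref{app:gain}. It places no condition on the eigenvalues of $R$ or on the strength of the IVs. The matrices in its last sentence are the Gram matrices of equiangular tight frames \citep{strohmer2003}. A genetic example is a locus with $d$ equally frequent haplotypes, each carrying one private allele, so that $R_{ij}=-1/(d-1)$.

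\begin{remark}
At $r^2=0.5$, restoring all discarded SNPs can at most double the efficiency of the best clumped set, however large the block is. \citet{wang2024} implement DEEM after clumping at $r=0.9$. If that clumping is done optimally, less than $24\%$ remains to be gained in the present model. Their competitors are clumped at $r=0.01$, where the bound leaves ample room for the gains they report.
\end{remark}

\subsection{The Construction of the Clumped Set}\label{subsec:construct}

The limit $h\to\infty$ is easy. There $\cI(S)$ is asymptotically proportional to $\sum_j\|P_Sa_j\|^2$, and every maximal $r$-clumped set has $\|P_Sa_j\|^2\ge r^2$ for all $j$. This is the usual proxy argument. For finite $h$, we replace $P_S$ by a regularized projection, and choose it together with $S$.

Let $\phi(x)=x/(1+x)$, so that $\phi(M)=I-(I+M)^{-1}$ for a positive semidefinite matrix $M$. For $w\in[0,\infty)^d$, let $M_w=\sum_jw_ja_ja_j^\T$.

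\begin{proposition}\label{prop:cert}
Let $a_1,\dots,a_d$ be unit vectors, $p_1,\dots,p_d\in(0,1)$, and $0<r\le1$. There is a vector $w\in[0,\infty)^d$ with $r$-clumped support $S$ such that the numbers $b_j=a_j^\T\phi(M_w)a_j$ satisfy
\[
\text{(i) } b_s=p_s \text{ for } s\in S;\qquad
\text{(ii) } b_j\ge r^2p_j \text{ for all } j;\qquad
\text{(iii) } \sum_{s\in S}p_s\ge\max_jp_j .
\]
\end{proposition}

We apply this with $p_j=a_j^\T\phi(\omega C)a_j$. The sum of these numbers is proportional to $\Iall$, so $p_j$ can be read as the share of SNP $j$ in the total efficiency. Property (ii) says that the clumped set recovers a fraction $r^2$ of every share. Property (i) converts this into a bound on $\cI(S)$, and property (iii) supplies the term $(1-r^2)/d$.

The vector $w$ maximizes
\begin{equation}\label{eq:F}
F(w)=\log\det(I+M_w)-\sum_{j=1}^d(1-p_j)w_j
\end{equation}
among nonnegative vectors with $r$-clumped support. Appendix Section \ref{app:construct} shows that if SNP $j$ violates (ii), then inserting it and deleting all retained SNPs that conflict with it increases $F$.

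\section{Extensions}\label{sec:ext}

\subsection{Diagonal Weight Matrices}\label{subsec:diag}

The optimal weight matrix for a clumped set uses the correlations that remain below the threshold. Methods designed for independent SNPs ignore them. To measure the resulting loss, let $\cI_{\rm diag}(S)$ be the supremum of $J(S,W)$ over diagonal $W$.

\begin{theorem}\label{thm:diag}
Under \eqref{eq:model} and Assumption \ref{ass:effects}, for every $d$, $\beta$ and $0<r\le1$,
\[
\max\Big\{\kappa(d,r),\frac{\sqrt d}{8}\Big\}\ \le\
\sup_{R,\,h}\ \min_{S\ r\text{-clumped}}\ \frac{\Iall}{\cI_{\rm diag}(S)}
\ \le\ \kappa(d,r)+\frac{\sqrt d}{2}.
\]
\end{theorem}

The proof appears in Appendix Section \ref{app:diag}. The example behind the term $\sqrt d/8$ has all correlations equal to $d^{-1/2}$, so for large $d$ no SNP needs to be discarded. That gain comes entirely from accounting for many small correlations in the weights.

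\subsection{Allowing for Direct Effects}\label{subsec:pleio}

We next add balanced pleiotropy to the outcome statistics:
\begin{equation}\label{eq:pleio}
\hG=\beta R\alpha+R\beta_G+R^{1/2}\epsilon_2 .
\end{equation}
Here $\alpha\sim N(0,hI)$ and $\beta_G\sim N(0,\tau I)$ are independent of each other and of the errors, and $h,\tau>0$ are unknown. Let $\cI_\tau(S)$ be the efficient Fisher information for $\beta$ at $\beta=0$, and let $\cI_{\tau,\rm all}$ be its value for all SNPs. These quantities determine the local power of tests of no causal effect.

\begin{theorem}\label{thm:pleio}
Consider model \eqref{eq:pleio} with normal effects at $\beta=0$, and let $0<r<1$.

(i) For every $R$, $h$ and $\tau$, some $r$-clumped set $S$ satisfies
\[
\cI_{\tau,\rm all}/\cI_\tau(S)\le\min\big[\,d,\ \{1+\min(h,\tau)\|R\|\}\,\kappa(d,r)\big],
\]
where $\|R\|$ is the largest eigenvalue of $R$.

(ii) If all off-diagonal entries of $R$ equal $r$, every nonempty $r$-clumped set satisfies
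\[
\cI_{\tau,\rm all}/\cI_\tau(S)\ge d\,\phi\{h(1-r)\}\,\phi\{\tau(1-r)\}.
\]
Hence the worst-case gain over $R$, $h$ and $\tau$ is exactly $d$.
\end{theorem}

See Appendix Section \ref{app:pleio} for the proof. By part (ii), any fixed $\tau>0$ rules out a bound that is free of $d$. A retained SNP carries the direct effects of its whole clump, and the discarded SNPs are needed to average these effects out. By part (i), the gain stays bounded when $\|R\|$ is bounded and $h$, $\tau$ and $r$ are fixed.

\subsection{Clumping by P-values from a Supplemental Sample}\label{subsec:pval}

In practice, SNPs are clumped in order of significance, often using a supplemental exposure sample to avoid the winner's curse. Let $\tg=R\alpha+R^{1/2}\epsilon_0$, where $\epsilon_0$ is a third independent standard normal vector. The procedure keeps the remaining SNP $j$ with the largest $|\tg_j|$, discards every other SNP $i$ with $|R_{ij}|\ge r$, and repeats. Let $\widetilde S$ be its output, with or without an additional p-value cutoff.

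Let $\cI_{\rm p}$ be the Fisher information for $\beta$ in $(\tg,\hg,\hG_{\widetilde S})$, with $h$ known. This definition favors the procedure, because it keeps both exposure samples for all SNPs. In contrast, $\Iall$ makes no use of the supplemental sample.

\begin{theorem}\label{thm:pval}
Consider model \eqref{eq:model} with $\alpha\sim N(0,hI)$ at $\beta=0$, and fix $0<r<1$. There are a constant $c>0$ and a sequence of LD matrices of biallelic SNPs, with $d\to\infty$, such that for $h=1/d$,
\[
\Iall\ \ge\ \frac{c\,d}{(\log d)^{11}}\ \cI_{\rm p}.
\]
\end{theorem}

The construction is in Appendix Section \ref{app:pval}. On the same matrices, the set in Theorem \ref{thm:main} retains at least the fraction $r^2$ of $\Iall$. The loss is therefore caused by the order of selection. In the example, one SNP in each clump carries a weak signal shared by all clumps, and that SNP is almost never the most significant one. The example is asymptotic, and we do not claim that it resembles human LD.

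\section{Discussions}\label{sec:disc}

With valid IVs, known LD and i.i.d.\ mean-zero effects, the $1/r^2$ rule for one proxy extends to arbitrarily many correlated weak IVs, provided that the clumped set and its weights are well chosen. This limits what any refinement of DEEM can guarantee by adding correlated SNPs. Gains that grow with the block size become possible if the clumped analysis uses diagonal weights, if the SNPs have direct effects, or if the clumping follows p-values.

The results have a definite scope. We do not account for the error in estimating $R$ from a reference panel. Theorems \ref{thm:pleio} and \ref{thm:pval} concern $\beta=0$. For a particular non-normal effect distribution, a nonlinear method can improve on \eqref{eq:EE}, for instance by screening sparse effects. Theorem \ref{thm:main} does not bound the gain of such a method at that distribution. We leave open whether an analogous bound holds there, and whether one clumped set can satisfy Theorem \ref{thm:main}(i) for all $\omega$ at once.

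\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\bigskip
\noindent{\Large\bf Appendix}

\section{Some Remarks}

\begin{remark}\label{rem:unequal}
Information adds over independent blocks, and $\kappa(d,r)$ is nondecreasing in $d$. Hence Theorem \ref{thm:main}(i) holds for the total information in different blocks, with $d$ the largest block size. If the effects are independent with unequal variances $h_j>0$, replace $hC$ in \eqref{eq:info} by $\sum_jh_ja_ja_j^\T$. The sums over $j$ in \eqref{eq:final} below then carry weights $h_j$, and Proposition \ref{prop:cert}(ii) gives $\cI(S)\ge r^2\Iall$.
\end{remark}

\begin{remark}
Some assumption on the effects is needed. If two SNPs have correlation $\rho\in[r,1)$ and fixed effects $\alpha\propto(1,-1)^\T$, either SNP explains only the fraction $(1-\rho)/2$ of the variance explained by both.
\end{remark}

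\begin{remark}
The parameter $\omega$ can be estimated from $E(\|\hg\|^2+\|\hG\|^2)=2d+\omega\tr(R^2)$. Selecting $S$ with a value that is wrong by a factor $\lambda\ge1$ multiplies the bound $\kappa(d,r)$ by at most $\lambda$, since $1+\omega x\le1+\lambda\omega x\le\lambda(1+\omega x)$ for $x\ge0$.
\end{remark}

\section{Proofs}

Throughout, $f(x)=x\phi(x)=x^2/(1+x)$, so that
\begin{equation}\label{eq:f}
(1+\beta^2)^2\,\cI(S)=\tr f(\omega C_S).
\end{equation}
The matrices $C$ and $R$ have the same nonzero eigenvalues. Also $a_j^\T Ca_j=\ell_j$, so the only nonzero eigenvalue of $C_{\{j\}}$ is $\ell_j$. We represent \eqref{eq:model} as $\hg=A^\T x$ and $\hG=A^\T y$, where $\theta=A\alpha$ has covariance $hC$, and $x-\theta$ and $y-\beta\theta$ are independent standard normal errors. Observing $(\hg_S,\hG_S)$ is equivalent to observing $(P_Sx,P_Sy)$.

\subsection{Proofs of the Results in Section \ref{subsec:setup}}\label{app:setup}

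\begin{proof}[Proof of Proposition \ref{prop:info}]
(i) Divided by $K$, the left side of \eqref{eq:EE} is a polynomial in $b$ of degree at most two. Its coefficients converge almost surely to those of
\[
(1+b\beta)(\beta-b)\,h\tr\{W(R^2)_{SS}\}.
\]
This limit has a simple root at $\beta$, with slope $-(1+\beta^2)h\tr\{W(R^2)_{SS}\}$. Hence a consistent root exists. The vectors $\hg+\beta\hG$ and $\hG-\beta\hg$ are independent and centered, with covariances $(1+\beta^2)(R+\omega R^2)$ and $(1+\beta^2)R$. At $b=\beta$, each summand thus has mean zero and variance
\[
(1+\beta^2)^2\tr\{W(R+\omega R^2)_{SS}WR_{SS}\}.
\]
The central limit theorem and the mean value theorem give the stated limit.

(ii) Let $A_S$ consist of the columns of $A$ indexed by $S$, and put $B=A_SWA_S^\T$. As $W$ varies, $B$ ranges over all symmetric matrices with $B=P_SBP_S$. Since $R^2=A^\T CA$,
\[
J(S,W)=\frac{h^2\{\tr(BC_S)\}^2}{\tr\{B(I+\omega C_S)B\}}\le\cI(S)
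\]
by the Cauchy--Schwarz inequality. Equality holds at $B=C_S(I+\omega C_S)^{-1}$. For the full set, this matrix is $A(I+\omega R)^{-1}A^\T$.

(iii) Take an orthonormal basis of the range of $P_S$ consisting of eigenvectors of $C_S$, with eigenvalues $\lambda_i>0$. In this basis the pairs $(x_i,y_i)$ are independent $N(0,I_2+\omega\lambda_iuu^\T)$, where $u=(\cos\vartheta,\sin\vartheta)^\T$ and $\vartheta=\arctan\beta$. In the basis $(u,\partial u/\partial\vartheta)$, the covariance matrix $\Sigma$ and its derivatives in $\vartheta$ and $\omega$ are
\[
\begin{pmatrix}1+\omega\lambda_i&0\\0&1\end{pmatrix},\qquad
\begin{pmatrix}0&\omega\lambda_i\\ \omega\lambda_i&0\end{pmatrix},\qquad
\begin{pmatrix}\lambda_i&0\\0&0\end{pmatrix}.
\]
The normal information formula $\frac12\tr(\Sigma^{-1}\partial_1\Sigma\,\Sigma^{-1}\partial_2\Sigma)$ shows that $\vartheta$ is orthogonal to $\omega$ and has information $\sum_if(\omega\lambda_i)$. As $d\vartheta/d\beta=(1+\beta^2)^{-1}$, equation \eqref{eq:f} gives the first claim. The second follows from the local asymptotic minimax theorem \citep[Theorem 8.11]{vdv1998}. That theorem bounds the local asymptotic maximum quadratic risk below by the inverse efficient information, in any i.i.d.\ model that is differentiable in quadratic mean with nonsingular information.
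\end{proof}

\subsection{Proofs of the Results in Section \ref{subsec:gain}}\label{app:gain}

The argument uses Proposition \ref{prop:cert}, which is proved independently in Section \ref{app:construct}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $T=\omega C$ and $p_j=a_j^\T\phi(T)a_j$. Since $a_j$ lies in the range of $T$, we have $0<p_j<1$. Moreover, $\tr f(T)=\omega\sum_jp_j$. Take $w$, $S$ and $b_j$ from Proposition \ref{prop:cert}, and put
\[
M=M_w,\qquad T_S=P_STP_S,\qquad \Delta=\phi(T_S)-\phi(M).
\]
We show that $\tr(T_S\Delta)\ge0$ by adding two inequalities.

For $a$ in the range of $P_S$,
\[
a^\T(I+T)^{-1}a=\max_v\{2a^\T v-v^\T(I+T)v\}\ \ge\ a^\T(I+T_S)^{-1}a,
\]
because the right side is the maximum over $v$ in the range of $P_S$. Hence $a_s^\T\phi(T_S)a_s\ge p_s=b_s$ for $s\in S$. Multiplying by $w_s$ and summing gives $\tr(M\Delta)\ge0$.

Next, put $D=T_S-M$. Then $\Delta=(I+M)^{-1}D(I+T_S)^{-1}$, and so
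\[
\tr(D\Delta)=\big\|(I+M)^{-1/2}D(I+T_S)^{-1/2}\big\|_{\rm F}^2\ge0,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Thus $\tr(T_S\Delta)\ge0$, that is, $\tr f(T_S)\ge\tr\{T_S\phi(M)\}$.

Since $\phi(M)=P_S\phi(M)P_S$, the three properties in Proposition \ref{prop:cert} now give
\begin{equation}\label{eq:final}
\begin{aligned}
\tr f(T_S)\ge\tr\{T\phi(M)\}=\omega\sum_{j=1}^db_j
&\ge\omega\Big\{r^2\sum_{j=1}^dp_j+(1-r^2)\sum_{s\in S}p_s\Big\}\\
&\ge\Big(r^2+\frac{1-r^2}{d}\Big)\tr f(T).
\end{aligned}
\end{equation}
By \eqref{eq:f}, this proves (i).

(ii) Suppose that $|R_{ij}|=r$ for all $i\ne j$, as for $R=(1-r)I+r\mathbf 1\mathbf 1^\T$. The only nonempty $r$-clumped sets are singletons, and every LD score equals $\ell=1+(d-1)r^2$. Hence the minimum in (ii) is $\tr f(\omega R)/f(\omega\ell)$. As $h\to0$, this tends to $\tr(R^2)/\ell^2=d/\ell=\kappa(d,r)$. If $R^2$ is a multiple of $R$, comparing diagonals gives $R^2=\ell R$. Then $R$ has exactly $d/\ell$ nonzero eigenvalues, all equal to $\ell$, and the ratio is $d/\ell$ for every $h$.
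\end{proof}

\subsection{Proofs of the Results in Section \ref{subsec:construct}}\label{app:construct}

The next lemma relates the growth of a determinant to the growth of a regularized projection.

\begin{lemma}\label{lem:det}
Let $a$ be a unit vector and let $M$ be positive semidefinite. Let $N=\sum_iv_iu_iu_i^\T$ be a finite sum, where $v_i\ge0$ and the $u_i$ are unit vectors with $|a^\T u_i|\ge r$. Then
\[
r^2-a^\T\phi(M+N)a\ \le\ \frac{\det(I+M)}{\det(I+M+N)}\,\big\{r^2-a^\T\phi(M)a\big\}.
\]
\end{lemma}

\begin{proof}
First let $N=vuu^\T$. Put
\[
Q=(I+M)^{-1},\qquad q=u^\T Qu\in(0,1],\qquad b=a^\T(I-Q)a,\qquad \pi=\frac{vq}{1+vq}.
\]
The determinant ratio equals $1-\pi$, and the Sherman--Morrison formula gives
\[
a^\T\phi(M+N)a=b+\pi\,(a^\T Qu)^2/q .
\]
Write $a^\T u=a^\T Qu+a^\T(I-Q)u$. Since $I-Q$ is positive semidefinite, two applications of the Cauchy--Schwarz inequality yield
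\[
r\le|a^\T u|\le\frac{|a^\T Qu|}{\sqrt q}\sqrt q+\sqrt b\,\sqrt{1-q}
\le\Big\{\frac{(a^\T Qu)^2}{q}+b\Big\}^{1/2}.
\]
Therefore $a^\T\phi(M+N)a\ge b+\pi(r^2-b)$, which is the claim. This step holds for either sign of $r^2-b$. For general $N$, add its terms one at a time. The determinant ratios are positive and their product telescopes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
For $0\le\pi<1$, define
\begin{equation}\label{eq:psi}
\psi(\pi)=\max_{z\ge0}\{\log(1+z)-(1-\pi)z\}=-\log(1-\pi)-\pi=\sum_{m\ge2}\frac{\pi^m}{m}.
\end{equation}
The series shows that $\psi$ is strictly increasing and superadditive. Hadamard's inequality gives
\[
\det(I+M_w)=\det\{I+\diag(w)^{1/2}R\diag(w)^{1/2}\}\le\prod_j(1+w_j).
\]
Hence the function in \eqref{eq:F} satisfies
\begin{equation}\label{eq:had}
F(w)\le\sum_j\{\log(1+w_j)-(1-p_j)w_j\},
\end{equation}
and $F(w)\to-\infty$ as $\|w\|\to\infty$. Call $w\ge0$ feasible if its support is $r$-clumped. The feasible vectors form a finite union of closed cones, so $F$ has a feasible maximizer $w$. Let $S$ be its support.

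\emph{Property (i).} For $s\in S$, small changes in $w_s$ preserve feasibility. Thus
\[
0=\partial F/\partial w_s=a_s^\T(I+M_w)^{-1}a_s-(1-p_s)=p_s-b_s .
\]

\emph{Property (ii).} By (i), it suffices to treat $j\notin S$. Write $w=w'+w''$, where $w''$ is the restriction of $w$ to $\{s:|a_j^\T a_s|\ge r\}$. Define $\pi,b'\in[0,1)$ by
\[
1-\pi=\frac{\det(I+M_{w'})}{\det(I+M_w)},\qquad b'=a_j^\T\phi(M_{w'})a_j .
\]

We first bound the cost of deleting $w''$. The matrix
\[
U=(I+M_w)^{-1/2}M_{w''}(I+M_w)^{-1/2}
\]
has eigenvalues in $[0,1)$ and satisfies $\det(I-U)=1-\pi$. As $\det(I-U)\ge1-\tr U$, we have $\tr U\ge\pi$. By (i), $\tr U=\sum_s(1-p_s)w''_s$. Consequently,
\begin{equation}\label{eq:cost}
F(w)-F(w')=-\log(1-\pi)-\tr U\le\psi(\pi).
\end{equation}

We next insert SNP $j$. With $e_j$ the $j$th coordinate vector, $w'+ve_j$ is feasible for every $v\ge0$, and
\[
F(w'+ve_j)-F(w')=\log\{1+v(1-b')\}-v(1-p_j).
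\]
Suppose that $1-p_j<(1-\pi)(1-b')$. Then $1-p_j=(1-\pi')(1-b')$ for some $\pi'\in(\pi,1)$. By \eqref{eq:psi}, the last display has maximum $\psi(\pi')>\psi(\pi)$ over $v\ge0$. Together with \eqref{eq:cost}, this contradicts the maximality of $w$. Hence
\[
p_j\le\pi+(1-\pi)b'.
\]
Lemma \ref{lem:det}, with $a=a_j$, $M=M_{w'}$ and $N=M_{w''}$, now gives
\[
b_j\ \ge\ \pi r^2+(1-\pi)b'\ \ge\ r^2\{\pi+(1-\pi)b'\}\ \ge\ r^2p_j .
\]

\emph{Property (iii).} Every singleton is $r$-clumped, so \eqref{eq:psi} and \eqref{eq:had} give
\[
\psi\big(\max_jp_j\big)\le F(w)\le\sum_{s\in S}\psi(p_s).
\]
If $\sum_{s\in S}p_s<\max_jp_j$, the right side is at most $\psi(\sum_{s\in S}p_s)<\psi(\max_jp_j)$, a contradiction.
\end{proof}

\subsection{Proofs of the Results in Section \ref{subsec:diag}}\label{app:diag}

\begin{proof}[Proof of Theorem \ref{thm:diag}]
Let $H=R+\omega R^2$, so that $H_{jj}=1+\omega\ell_j$. For $W=\diag(w_S)$, with $w$ zero outside $S$,
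\begin{equation}\label{eq:Jdiag}
(1+\beta^2)^2J(S,W)=\frac{(\omega\sum_jw_j\ell_j)^2}{\sum_{i,j}w_iw_jH_{ij}R_{ij}}.
\end{equation}

\emph{Upper bound.} Define $N_{ij}=1$ if $|R_{ij}|\ge r$, and $N_{ij}=|R_{ij}|$ otherwise. For $w\ge0$, put $u_j=w_jH_{jj}^{1/2}$ and $c_j=f(\omega\ell_j)^{1/2}$. We have $|H_{ij}|\le(H_{ii}H_{jj})^{1/2}$, and $x^2/y\ge2x-y$ for $y>0$. Thus \eqref{eq:Jdiag} is at least
\[
L(u)=2c^\T u-u^\T Nu .
\]
Since $u^\T Nu\ge\|u\|^2$ for $u\ge0$, the function $L$ attains its maximum on $[0,\infty)^d$.

Following \citet{motzkin1965}, take a maximizer with smallest support $S$. If distinct $i,j\in S$ had $|R_{ij}|\ge r$, then $N_{ii}+N_{jj}-2N_{ij}=0$, and $L$ would be affine in the direction $e_i-e_j$. We could move along that line without decreasing $L$ until one coordinate vanished, contradicting minimality. Hence $S$ is $r$-clumped.

Let $n_j=\sum_iN_{ij}$. Then $u^\T Nu\le\sum_jn_ju_j^2$, and the choice $u_j=c_j/n_j$ gives
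\begin{equation}\label{eq:Lmax}
(1+\beta^2)^2\cI_{\rm diag}(S)\ge\max_{u\ge0}L(u)\ge\sum_j\frac{c_j^2}{n_j}
=\omega\sum_j\frac{\ell_j}{n_j}\,\phi(\omega\ell_j).
\end{equation}
Fix $j$. Let $m$ be the number of indices $i$, including $j$, with $|R_{ij}|\ge r$. Let $z$ be the sum of $R_{ij}^2$ over the other indices. Then $n_j\le m+\sqrt{dz}$ and $\ell_j\ge1+(m-1)r^2+z$, so
\[
\frac{n_j}{\ell_j}\le\kappa(m,r)+\frac{\sqrt{dz}}{1+z}\le\kappa(d,r)+\frac{\sqrt d}{2}.
\]
Concavity of $\phi$ gives $\phi(\omega\ell_j)\ge a_j^\T\phi(\omega C)a_j$, and hence $\omega\sum_j\phi(\omega\ell_j)\ge\tr f(\omega C)$. Substitution in \eqref{eq:Lmax} proves the upper bound.

\emph{Lower bound.} The term $\kappa(d,r)$ follows from Theorem \ref{thm:main}(ii), since $\cI_{\rm diag}(S)\le\cI(S)$. For the other term, choose $h$ so that $\omega=1$, and let all off-diagonal entries of $R$ equal $\rho=d^{-1/2}$. Then $\ell_j\le2$, and the off-diagonal entries of $R^2$ equal $1+2\rho-2\rho^2\ge1$. The matrix $(H_{ij}R_{ij})$ has a common off-diagonal entry of at least $\rho$, and its diagonal entries are no smaller than that entry. So the denominator in \eqref{eq:Jdiag} is at least $\rho(\sum_jw_j)^2$ for every real $w$, and \eqref{eq:Jdiag} is at most $4\sqrt d$. On the other hand, convexity of $f$ gives $\tr f(R)\ge d\,f(1)=d/2$.
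\end{proof}

\subsection{Proofs of the Results in Section \ref{subsec:pleio}}\label{app:pleio}

\begin{proof}[Proof of Theorem \ref{thm:pleio}]
In the eigenbasis used in Section \ref{app:setup}, the pairs $(x_i,y_i)$ are independent centered normal vectors with covariance
\[
\begin{pmatrix}1+h\lambda_i&\beta h\lambda_i\\ \beta h\lambda_i&1+(\beta^2h+\tau)\lambda_i\end{pmatrix}.
\]
At $\beta=0$, this matrix and its derivatives in $h$ and $\tau$ are diagonal, while its derivative in $\beta$ has zero diagonal. Thus $\beta$ is orthogonal to $(h,\tau)$, and
\[
\cI_\tau(S)=h^2\tr g(C_S),\qquad g(x)=\frac{x^2}{(1+hx)(1+\tau x)}=\frac{\phi(hx)\phi(\tau x)}{h\tau}.
\]

(i) Put $\omega_1=\max(h,\tau)$ and $\omega_2=\min(h,\tau)$. Take $S$ satisfying \eqref{eq:final} with $\omega=\omega_1$. Since $\|C_S\|\le\|R\|$,
\[
(1+\omega_2\|R\|)\tr g(C_S)\ge\frac{\tr f(\omega_1C_S)}{\omega_1^2}
\ge\frac{\tr f(\omega_1C)}{\omega_1^2\,\kappa(d,r)}\ge\frac{\tr g(C)}{\kappa(d,r)}.
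\]
For the bound $d$, note that
\[
\frac{g'(x)}{x}=\frac1{(1+hx)(1+\tau x)^2}+\frac1{(1+hx)^2(1+\tau x)}
\]
is positive and decreasing. Hence $z\mapsto g(\sqrt z)$ is increasing and concave. With $\bar\ell=\tr(R^2)/d\ge1$, Jensen's inequality gives
\[
\tr g(R)\le d\,g(\bar\ell^{1/2})\le d\,g\big(\max_j\ell_j\big).
\]
So a single SNP with largest LD score loses at most a factor $d$. The better of the two sets satisfies (i).

(ii) All $d$ eigenvalues of $R$ are at least $1-r$, so $\tr g(R)\ge d\,g(1-r)$. Every nonempty $r$-clumped set is a singleton, for which $\tr g(C_S)\le1/(h\tau)$. This proves the inequality. Its right side tends to $d$ as $h,\tau\to\infty$.
\end{proof}

\subsection{Proofs of the Results in Section \ref{subsec:pval}}\label{app:pval}

\begin{proof}[Proof of Theorem \ref{thm:pval}]
\emph{Construction.} For a large integer $n$, put
\[
t=4\sqrt{\log n},\qquad \eta=\frac1{4t},\qquad \delta=\eta^4,\qquad m=\lceil25\log n\rceil,\qquad d=n(m+1).
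\]
Let $e_0$, $e_j$ and $e_{ji}$, for $1\le j\le n$ and $0\le i\le m$, be orthonormal vectors. Group $j$ consists of the $m+1$ unit vectors
\[
\begin{aligned}
a_{j0}&=(1-\delta)e_j+\delta e_0+\sqrt{2\delta(1-\delta)}\,e_{j0},\\
a_{ji}&=\sqrt{1-\eta^2}\,e_j+\eta\,e_{ji},\qquad 1\le i\le m.
\end{aligned}
\]
Their Gram matrix is an LD matrix of biallelic SNPs. To see this, take independent fair signs $Z_0$, $Z_j$ and $Z_{ji}$. Let allele $(j,0)$ equal $Z_j$ with probability $1-\delta$, and $Z_0$ otherwise. For $i\ge1$, let allele $(j,i)$ equal $Z_j$ with probability $\sqrt{1-\eta^2}$, and $Z_{ji}$ otherwise. If these choices are independent, the alleles have the required correlations.

As $n\to\infty$, correlations within a group tend to one, and correlations between groups are at most $\delta^2\to0$. For large $n$, therefore, only the most significant SNP of each group can belong to $\widetilde S$.

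\emph{The SNPs $(j,0)$ are discarded.} Write $\tg=A^\T\xi$, where $\xi$ is $\theta$ plus standard normal noise. Let $\xi_0$, $\xi_j$ and $\xi_{ji}$ be its coordinates in the above basis. Put $T=hC$. As $h=1/d$, we have $\|T\|\le\tr T=1$, so each coordinate is centered normal with variance at most two. For $i\ge1$, the coordinate $\xi_{ji}$ is $\eta\alpha_{ji}$ plus noise. These coordinates are independent and have variance at least one.

Let $\mathcal E$ be the event that, for every $j$,
\[
\max(|\xi_0|,|\xi_j|,|\xi_{j0}|)\le t,\qquad \max_{i\ge1}\xi_{ji}>1,\qquad \min_{i\ge1}\xi_{ji}<-1 .
\]
A standard normal variable is at most one with probability less than $0.85$. Hence
\[
P(\mathcal E^c)\le2(2n+1)e^{-t^2/4}+2n(0.85)^m\le8n^{-3}.
\]
On $\mathcal E$, using $\eta^2t=\eta/4$, we obtain
\[
\begin{aligned}
\max_{i\ge1}|a_{ji}^\T\xi|&\ge(1-\eta^2)|\xi_j|+\eta\ge|\xi_j|+3\eta/4,\\
|a_{j0}^\T\xi|&\le|\xi_j|+(\eta^4+\sqrt2\,\eta^2)t\le|\xi_j|+\eta/2 .
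\end{aligned}
\]
So on $\mathcal E$ no SNP $(j,0)$ is retained, and the range of $P_{\widetilde S}$ lies in that of $\Pi=I-e_0e_0^\T$.

\emph{The information.} Given $(\tg,\hg)$, the set $\widetilde S$ is fixed and $\theta$ is normal with some mean $\widehat\theta$ and covariance $\Sigma_\theta$. The conditional law of $P_{\widetilde S}y$ is then normal, with mean $\beta P_{\widetilde S}\widehat\theta$ and covariance $P_{\widetilde S}(I+\beta^2\Sigma_\theta)P_{\widetilde S}$. The law of $(\tg,\hg)$ does not involve $\beta$. Thus, at $\beta=0$,
\[
\cI_{\rm p}=E\|P_{\widetilde S}\widehat\theta\|^2,\qquad
\widehat\theta\sim N\{0,\,2T^2(I+2T)^{-1}\}.
\]
The covariance of $\widehat\theta$ is at most $2T^2$, and normality gives $E\|\widehat\theta\|^4\le3(E\|\widehat\theta\|^2)^2$. Splitting on $\mathcal E$ and applying the Cauchy--Schwarz inequality,
\[
\cI_{\rm p}\le2\tr(\Pi T^2)+10\,n^{-3/2}\tr(T^2).
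\]
Also $\Iall=\tr f(T)\ge\tr(T^2)/2$, since $\|T\|\le1$.

Let $C^{(j)}=\sum_{i=0}^ma_{ji}a_{ji}^\T$. For $e\in\{e_j,e_{j0},\dots,e_{jm}\}$ we have $Ce=C^{(j)}e$. Therefore
\[
\tr(\Pi C^2)\le\sum_{j=1}^n\|C^{(j)}\|_{\rm F}^2\le n(m+1)^2,
\qquad
\tr(C^2)\ge(e_0^\T Ce_0)^2=n^2\delta^4 .
\]
Since $\delta^{-4}=O\{(\log n)^8\}$ and $m=O(\log n)$, we conclude that
\[
\frac{\cI_{\rm p}}{\Iall}\le\frac{4(m+1)^2}{n\delta^4}+20\,n^{-3/2}
=O\Big\{\frac{(\log n)^{10}}{n}\Big\}=O\Big\{\frac{(\log d)^{11}}{d}\Big\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bulik-Sullivan et al.(2015)]{bulik2015}
Bulik-Sullivan, B. K., Loh, P.-R., Finucane, H. K., et al. (2015), ``LD Score regression distinguishes confounding from polygenicity in genome-wide association studies,'' \emph{Nature Genetics}, 47, 291--295.

\bibitem[Burgess et al.(2016)]{burgess2016}
Burgess, S., Dudbridge, F., and Thompson, S. G. (2016), ``Combining information on multiple instrumental variables in Mendelian randomization: comparison of allele score and summarized data methods,'' \emph{Statistics in Medicine}, 35, 1880--1906.

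\bibitem[Chamberlain and Imbens(2004)]{chamberlain2004}
Chamberlain, G., and Imbens, G. (2004), ``Random effects estimators with many instrumental variables,'' \emph{Econometrica}, 72, 295--306.

\bibitem[Dudbridge and Newcombe(2015)]{dudbridge2015}
Dudbridge, F., and Newcombe, P. J. (2015), ``Accuracy of gene scores when pruning markers by linkage disequilibrium,'' \emph{Human Heredity}, 80, 178--186.

\bibitem[Fedorov(1972)]{fedorov1972}
Fedorov, V. V. (1972), \emph{Theory of Optimal Experiments}, Academic Press.

\bibitem[Honeine(2015)]{honeine2015}
Honeine, P. (2015), ``Approximation errors of online sparsification criteria,'' \emph{IEEE Transactions on Signal Processing}, 63, 4700--4709.

\bibitem[Mo and Zhao(2026)]{mo2026}
Mo, L., and Zhao, Q. (2026), ``Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection,'' arXiv:2611.18291.

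\bibitem[Motzkin and Straus(1965)]{motzkin1965}
Motzkin, T. S., and Straus, E. G. (1965), ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canadian Journal of Mathematics}, 17, 533--540.

\bibitem[Pritchard and Przeworski(2001)]{pritchard2001}
Pritchard, J. K., and Przeworski, M. (2001), ``Linkage disequilibrium in humans: models and data,'' \emph{American Journal of Human Genetics}, 69, 1--14.

\bibitem[Richard et al.(2009)]{richard2009}
Richard, C., Bermudez, J. C. M., and Honeine, P. (2009), ``Online prediction of time series data with kernels,'' \emph{IEEE Transactions on Signal Processing}, 57, 1058--1067.

\bibitem[Strohmer and Heath(2003)]{strohmer2003}
Strohmer, T., and Heath, R. W. (2003), ``Grassmannian frames with applications to coding and communication,'' \emph{Applied and Computational Harmonic Analysis}, 14, 257--275.

\bibitem[Tse(2026)]{tse2026}
Tse, J. (2026), ``Comparing two-sample IV estimators under weak instruments,'' arXiv:2611.19690.

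\bibitem[van der Vaart(1998)]{vdv1998}
van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Vilhj\'almsson et al.(2015)]{vilhjalmsson2015}
Vilhj\'almsson, B. J., Yang, J., Finucane, H. K., et al. (2015), ``Modeling linkage disequilibrium increases accuracy of polygenic risk scores,'' \emph{American Journal of Human Genetics}, 97, 576--592.

\bibitem[Wang et al.(2024)]{wang2024}
Wang, R., Zhang, H., and Lin, X. (2024), ``Debiased estimating equation method for robust and efficient Mendelian randomization using a large number of correlated weak and invalid instruments,'' arXiv:2408.05386.

\bibitem[Ye et al.(2021)]{ye2021}
Ye, T., Shao, J., and Kang, H. (2021), ``Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization,'' \emph{Annals of Statistics}, 49, 2079--2100.

\bibitem[Zhao et al.(2020)]{zhao2020}
Zhao, Q., Wang, J., Hemani, G., Bowden, J., and Small, D. S. (2020), ``Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score,'' \emph{Annals of Statistics}, 48, 1742--1769.

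\end{thebibliography}
\end{document}
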